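# When *can* we observe Counterfactual Information Flow in Neural Circuits?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh, Dutta and Grover proposed tracing a message through a neural circuit by its counterfactual causal influence (CCI). They also proved that no observational definition of information flow can both guarantee information paths and stay within the influenced edges. Their proof uses a fair coin. We ask which other kinds of noise cause this obstruction, in circuits whose message and transmissions are finitely valued and observed. Among finitely supported noise laws, they are exactly those in which two different events have the same probability. We give an observational definition that never flags an uninfluenced edge, has no orphans, and equals CCI in the absence of such ties, whatever the nodes compute. Our main result is an estimator. Suppose that each of $n$ nodes has at most $K$ possible inputs, and that its noise events differ in probability by at least $\gamma$. Then, with high probability, the estimator finds every edge of influence above $\varepsilon$ and no uninfluenced edge, using time and passive samples polynomial in $n$, $K$, $1/\gamma$ and $1/\varepsilon$. For noise with a bounded number of values, a small random perturbation makes $1/\gamma$ polynomial. The sample bound is optimal in $\gamma$ and $\varepsilon$. Recordings of two consecutive time instants suffice, whereas recordings of single instants can require exponentially many trials.**

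## I. Introduction

Venkatesh, Dutta and Grover [1], [2] developed a framework for following a message $M$ through a network of noisy computational nodes. One of their definitions, $M$-CCI, flags an edge if its transmission could have been different had the message changed while the noise stayed fixed. This definition guarantees information paths and has no orphans, but it appears to be out of an experimentalist's reach. Every observational definition that guarantees information paths must sometimes flag an edge that $M$ does not influence [1, Theorem 4].

The proof of that theorem considers a node that emits $(M\oplus Z,\,Z)$ for a fair coin $Z$. We ask how much the conclusion depends on the coin. *For which noise is counterfactual flow observable, and can it then be found from a reasonable number of trials?*

Throughout, the message and transmissions are finitely valued and observed, and different nodes have independent noise. The observer knows neither the node functions nor the noise laws. We make three contributions.

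(i) We define an observational notion of flow that equals $M$-CCI unless some node has two different output events of equal probability. This determines exactly the finitely supported noise laws for which the impossibility theorem holds. Among coins, it holds only for the fair one (Sections III and IV).

(ii) We give an estimator whose cost is polynomial in the number of nodes, the number of possible inputs per node, the inverse distance from a tie, and the inverse of the influence to be detected (Section V).

(iii) We prove lower bounds, including an exponential one for methods that record a single time instant per trial (Section VI).

Earlier work is largely negative or restricts the node functions. Conditional independences do not bound counterfactual influence [3], and fair-coin constructions give exponentially many models that agree under all hard interventions but differ counterfactually [4]. Positive results assume, for instance, bijective [5] or Gumbel-max [6] mechanisms. The relation between information flows and interventions has been studied empirically in [7].

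The closest work is that of Garrabrant et al. [8]. They note that biasing a coin destroys the independence in the XOR example. They prove that two variables are independent under every product distribution exactly when they depend on disjoint sources. By the usual genericity argument [9], it follows that for fixed node functions and almost all finite noise laws, an edge is influenced exactly when it depends statistically on $M$. Generic finite noise is also used in [10] to orient a causal pair.

Generic dependences, however, can be too weak to measure [11]. In our setting they can be exponentially small in the depth of the circuit, even when the output equals $M$. They can also vanish when nodes share a noise law. Our method needs no lower bound on the dependence between an edge and $M$, and its protection against false positives needs no genericity.

## II. Background

### A. The Computational System Model

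We use the model of [1], [2], with finitely valued message and transmissions.

*Definition 1 (Computational system):* There are $N$ nodes at each time $t=0,\dots,T$, and each has an edge to every node of the next time. Edge $E$ carries a transmission $X(E)$. The *output* $O_v$ of node $v$ is the tuple of its outgoing transmissions. Its *input* $I_v$ is the tuple of its incoming transmissions, or $M$ if $t=0$. These satisfy
$$O_v=f_v(I_v,W_v),$$
where $M$ and the noise variables $W_v$ are mutually independent. The *input nodes* are the nodes at time $0$ whose outputs depend statistically on $M$. The other nodes at time $0$ ignore $M$. □

List the nodes in order of time as $v_1,\dots,v_n$. A value is *possible* if it has positive probability. For a possible input $i$, write
$$\kappa_v(A\mid i)=\Pr(O_v\in A\mid I_v=i)=\Pr\big(f_v(i,W_v)\in A\big).$$
The system has *size* $(n,K,a)$ if every node has at most $K$ possible inputs, and at most $a$ possible outputs for each input.

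*Remark:* The noise may be continuous, and we ignore null sets. Replacing $W_v$ by the response function $i\mapsto f_v(i,W_v)$, as in [12], we may assume in proofs that $W_v$ takes finitely many values, all of them possible.

### B. Influence, Paths and Orphans

The *run* $x(m,w)$ consists of the message $m$ and all the transmissions produced from it with noise $w=(w_v)$. Let $\Delta(m,m',w)$ be the set of edges on which $x(m,w)$ and $x(m',w)$ differ.

*Definition 2 (Influence):* Let $M'$ be an independent copy of $M$. The *influence* on an edge $E$ is
$$\operatorname{Inf}(E)=\Pr\big(E\in\Delta(M,M',W)\big).$$
The edge is *$M$-CCI'd* if $\operatorname{Inf}(E)>0$. □

A definition of flow *flags* a set of edges in each system. It is *observational* if that set depends only on the joint law of $M$ and the transmissions. It has the *information path property* if every node at a time $t\ge1$ whose output depends statistically on $M$ is reached from an input node along flagged edges. An *orphan* is a node at a time $t\ge1$ with a flagged outgoing edge and no flagged incoming edge. $M$-CCI has no orphans and has the information path property [1, Theorems 2 and 3].

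## III. Ties in the Noise

*Definition 3 (Ties and separation):* The *output events* of node $v$ are the sets
$$U_v(i,A)=\{w_v: f_v(i,w_v)\in A\},$$
where $i$ is a possible input and $A$ is a set of outputs. A system is *tie-free* if, at each node, distinct output events have distinct probabilities. It is *$\gamma$-separated* if these probabilities differ by at least $\gamma$. □

*Remarks:* (i) The condition concerns one node at a time. It is automatic at deterministic nodes. A node whose noise is one $\mathrm{Ber}(1/3)$ coin satisfies it with $\gamma=1/3$, whatever the node computes.

(ii) A neuron that fires when its noise exceeds an input-dependent threshold has no ties, provided that no two of its firing probabilities in $(0,1)$, equal or not, sum to one.

(iii) In a $\gamma$-separated system, every nonzero $\kappa_v(o\mid i)$ is at least $\gamma$. One may also take $2^a\le1+1/\gamma$, because different sets of possible outputs for one input give different events.

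(iv) Separation does not make influenced edges depend on $M$. A node that receives a bit $M$ and independent $\mathrm{Ber}(1/3)$ coins $Z_0,Z_1$ may transmit $Z_M$, which is independent of $M$.

Separation is typical in the sense of smoothed analysis [13].

*Proposition 1:* Fix arbitrary node functions, with noise alphabets of size at most $q$. Let $\sigma,\delta\in(0,1]$, and give $W_v$ the law $(1-\sigma)\pi_v^0+\sigma\xi_v$, where $\pi_v^0$ is any fixed law and $\xi_v$ is uniform on the probability simplex. With probability at least $1-\delta$, the system is $\gamma$-separated for
$$\gamma=\frac{\sigma\delta}{n\,q\,3^q}.$$

The proofs for this section and the next are in Appendix A.

## IV. Linked Information Flow

The idea is to simulate several runs side by side. Whenever the observed probabilities allow that the runs share a noise event, we make them share it.

A *table* $\hat\kappa$ specifies, for each node $v$, a set of *known* inputs and an output distribution $\hat\kappa_v(\cdot\mid i)$ for each known $i$. We fix a total order on input values.

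*Definition 4 (Round):* A *round* with table $\hat\kappa$ and tolerance $\tau\ge0$ starts from finitely many *copies*, each holding a possible value of $M$. It visits $v_1,\dots,v_n$ in order. At node $v$, each copy has an input, determined by its message and the outputs assigned to it so far. The round then does the following.

1) Delete the copies whose input is not known, and stop if none remain. Let $\mathcal I$ be the set of inputs of the remaining copies, and let $i^*$ be its least element.

2) Choose an output $o^*$ in the support of $\hat\kappa_v(\cdot\mid i^*)$.

3) Call a family of sets $A_i\subseteq\operatorname{supp}\hat\kappa_v(\cdot\mid i)$, $i\in\mathcal I$, *balanced* if
$$|\hat\kappa_v(A_i\mid i)-\hat\kappa_v(A_{i^*}\mid i^*)|\le\tau\quad\text{for all } i\in\mathcal I .$$
Let the *cell* $B_i$ be the intersection of the sets $A_i$ over all balanced families with $o^*\in A_{i^*}$. The full supports form one such family.

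4) Assign to each copy with input $i$ an output from $B_i$. Delete the copy if $B_i$ is empty.

An edge leaving $v$ is *split* if two of the outputs assigned in step 4 differ on it. □

*Definition 5 (Linked $M$-information flow):* Take $\hat\kappa=\kappa$, with all possible inputs known, and $\tau=0$. An edge has *linked $M$-information flow* if some round splits it. □

For example, let a node emit $(M\oplus Z,Z)$ with $Z\sim\mathrm{Ber}(1/3)$. The outputs of probability $2/3$ are $(0,0)$ when $M=0$ and $(1,0)$ when $M=1$. The cells match these two outputs, and they match $(1,1)$ with $(0,1)$. Only the first edge can be split. In general, the cells are an observable substitute for the Gács–Körner common part [14] of the potential outputs $f_v(i,W_v)$, $i\in\mathcal I$, which are never observed together.

*Theorem 2:* Linked flow is observational. In every system it has no orphans and flags only $M$-CCI'd edges. In every tie-free system it flags all the $M$-CCI'd edges.

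This yields the exact scope of the impossibility theorem for finitely valued noise.

*Theorem 3:* Let $\Pi$ be a nonempty family of finitely supported laws. Consider all systems in which the law of every $W_v$ belongs to $\Pi$. The following are equivalent.

(i) For each $\pi\in\Pi$, distinct subsets of the support of $\pi$ have distinct probabilities.

(ii) Some observational definition equals $M$-CCI on all these systems.

(iii) On all these systems, some observational definition has the information path property and flags only $M$-CCI'd edges.

For $\Pi=\{\mathrm{Ber}(p)\}$, condition (i) says that $p\ne1/2$. The conclusion is also stable, with a constant that does not depend on the size of the system.

*Theorem 4:* Let $P$ be the joint law of the message and transmissions in a $\gamma$-separated system. Let $P'$ be their law in any system on the same graph in which $E$ is not $M$-CCI'd. Then, in nats,
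$$D(P\,\|\,P')\ \ge\ \gamma^2\operatorname{Inf}(E)/36,$$
where the influence is that of the first system.

## V. Estimating Counterfactual Flow

The proof of Theorem 2 needs only two copies, but it chooses their outputs with knowledge of the noise. Choosing them at random does not work.

*Counterexample 1 (Two copies are too few):* Pass a uniform bit $M$ along a chain of $n\ge9$ nodes. Let $\gamma=1/n$, and let each $W_v$ be uniform on $[0,1]$. On input $0$, a node outputs $1$ if $W_v<1/3$. On input $1$, it outputs $1$ if $W_v>1/3+\gamma$. Otherwise it outputs $0$.

This system is $\gamma$-separated. A disagreement between two runs survives each node with probability $1-\gamma$, so the last edge has influence $\frac12(1-1/n)^n>1/6$.

Only the empty sets and the full supports are balanced across the two inputs. Two copies with different inputs therefore sample their outputs independently, and continue to differ with probability $5/9-\gamma/3$. Once equal, they remain equal. They split the last edge with probability at most $(5/9)^n$. ■

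The remedy is to use many copies in each round.

*The estimator:* The parameters are $n,K,a$ and $\gamma,\varepsilon,\delta\in(0,1]$. Put
$$\lambda=\ln\frac{16nK2^a}{\delta},\qquad R=\Big\lceil\Big(\frac{18}{\gamma^2}+\frac{75n}{\gamma}\Big)\lambda\Big\rceil,$$
$$S=\Big\lceil\frac{8nKR}{\varepsilon}\Big\rceil,\qquad L=\Big\lceil\frac{400n^2Ka}{\varepsilon^2\delta^2}\Big\rceil .$$

1) Record $S$ independent trials. Declare an input of $v$ known if it occurs at least $R$ times. Let $\hat\kappa_v(\cdot\mid i)$ be the empirical law of the output over the first $R$ occurrences.

2) Perform $L$ independent *random rounds* with $\tau=\gamma/3$. A random round starts with $L$ copies of each message known at $v_1$. It draws $o^*$ from $\hat\kappa_v(\cdot\mid i^*)$. It then draws the output of each copy independently from $\hat\kappa_v(\cdot\mid i)$ conditioned on $B_i$.

3) Return the set $F$ of all edges that were split.

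*Theorem 5:* In every system of size $(n,K,a)$, the set $F$ has no orphans, and with probability at least $1-\delta$ it contains only $M$-CCI'd edges. If the system is $\gamma$-separated, then with probability at least $1-\delta$ it has these properties and also satisfies
$$\Pr\big(\Delta(M,M',W)\not\subseteq F\ \big|\ F\big)\le\varepsilon, \tag{1}$$
where $(M,M',W)$ is independent of $F$. The number of trials is
$$S=O\!\left(\frac{nK}{\varepsilon}\Big(\frac1{\gamma^2}+\frac n\gamma\Big)\Big(a+\log\frac{nK}{\delta}\Big)\right).$$
The number of operations is polynomial in $n,K,2^a,1/\gamma,1/\varepsilon$ and $1/\delta$.

*Remarks:* (i) By (1), $F$ contains every edge of influence greater than $\varepsilon$.

(ii) Suppose the law of $(M,O_v)$ is more than $\varepsilon$ from the product of its marginals in total variation. Then the outputs of $v$ in $x(M,W)$ and $x(M',W)$ differ with probability greater than $\varepsilon$, so $F$ contains an edge leaving $v$. Tracing backwards gives a path in $F$ from an input node to $v$, all of whose edges are $M$-CCI'd.

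(iii) For separated systems we may take $2^a\le1+1/\gamma$. In the setting of Proposition 1 with fixed $q$, the cost is therefore polynomial in $n,K,1/\sigma,1/\varepsilon,1/\delta$, and the success probability is at least $1-2\delta$.

(iv) Only samples of the pairs $(I_v,O_v)$ are used. The proof is unchanged if each node is recorded in its own $S$ trials.

The full proof is in Appendix B.

*Proof outline for Theorem 5:*

1) Imagine one more round, guided by the true noise $W$. Its law is comparable to that of a random round, so it rarely splits an edge outside $F$.

2) Taken one at a time, each of the runs $x(m,W)$ and $x(m',W)$ behaves like an additional copy in that round.

3) At most $Ka$ copies can have an input–output pair of their own at a node. By exchangeability, each true run is therefore very likely to be matched by some copy at every node. This is the leave-one-out idea behind Good–Turing estimation [15].

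4) If both runs are matched everywhere, the guided round splits every edge on which they differ. A union bound suffices here, so the unidentifiable joint law of the two runs is never needed. ■

## VI. The Limitations of Passive Estimation

*Theorem 6:* Say that an estimator *succeeds* on a system if, with probability at least $3/4$, it flags only $M$-CCI'd edges and flags a path from an input node to a designated node whose output is $M$.

(a) For $0<\gamma\le1/3$ and $0<\varepsilon<1/2$, there are two $\gamma$-separated systems of size $(6,4,2)$ in which every $M$-CCI'd edge has influence greater than $\varepsilon$, and such that succeeding on both requires at least $1/(6\gamma^2\varepsilon)$ trials.

(b) For $T\ge3$, there are two $\frac13$-separated systems of size $(2T+2,4,2)$ in which every $M$-CCI'd edge has influence $1/2$, with the following property. Suppose each trial records $M$ and the transmissions of a single time instant, with $S$ separate trials for each instant. Then succeeding on both requires $S\ge9^{T-2}/6$.

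The proof is in Appendix C. Part (a) shows that Theorem 5 has the right dependence on $\gamma$ and $\varepsilon$. The same pair shows that Theorem 4 is sharp up to its constant.

Part (b) concerns the data on which $M$-information flow and its modified and pruned versions [1] are based. On the same two systems, Theorem 5 succeeds with $O(T^2\log T)$ trials per node, by recording two consecutive instants together.

*Counterexample 2 (The amount of influence stays hidden):* In Counterexample 1, change the rule on input $1$ so that the node outputs $1$ if $W_v<2/3-\gamma$. The new system is also $\gamma$-separated and has the same observable law. A disagreement now survives each node with probability $1/3-\gamma$. The influence on the last edge falls from more than $1/6$ to less than $3^{-n}$. ■

## VII. Discussion and Conclusion

Within this model, the obstruction to observing counterfactual flow is an equality between the probabilities of two different events at a single node. Away from such equalities, passive data determine which edges the message influences, although they need not determine by how much. If the separation assumption is wrong, the estimator may miss edges, but its guarantee against false positives still holds.

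Several restrictions matter in practice. Every input of a node must be recorded, and noise must not be shared between nodes except through recorded edges. The parameter $K$ can be exponential in the fan-in, and Proposition 1 loses a factor exponential in $q$. We do not claim that the dependence on $n$, $K$ or $q$ is optimal. Theorem 4 involves none of these parameters except through $\gamma$, which suggests looking for efficient estimators for parametric neurons with large fan-in.

## Appendix A: Proofs from Sections III and IV

### A. Proof of Proposition 1

Let $\pi_v$ be the perturbed law. The probabilities of two distinct noise events differ by $c\cdot\pi_v$, for a nonzero vector $c$ with entries in $\{-1,0,1\}$. If $c$ is constant, then $|c\cdot\pi_v|=1$.

Otherwise, choose $j,k$ with $|c_j-c_k|\ge1$ and condition on the other coordinates of $\xi_v$. This fixes $s=\xi_v(j)+\xi_v(k)$ and leaves $\xi_v(j)$ uniform on $[0,s]$. Hence $c\cdot\pi_v$ has conditional density at most $1/(\sigma s)$.

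On an alphabet of size $r\ge3$, the variable $s$ is $\mathrm{Beta}(2,r-2)$, so $\mathbb E[1/s]=r-1$. This formula also holds for $r=2$. Therefore
$$\Pr(|c\cdot\pi_v|<\gamma)\le2\gamma q/\sigma.$$
Up to sign, there are fewer than $3^q/2$ vectors $c$ at each node. A union bound gives failure probability at most $nq3^q\gamma/\sigma=\delta$. ∎

### B. Proof of Theorem 2

Call a table *$\tau$-accurate* for a system if every known input $i$ is possible, $\operatorname{supp}\hat\kappa_v(\cdot\mid i)\subseteq\operatorname{supp}\kappa_v(\cdot\mid i)$, and
$$|\hat\kappa_v(A\mid i)-\kappa_v(A\mid i)|\le\tau/2\quad\text{for all }A .$$
Call a run *covered* if its input at every node is known.

*Lemma 7:* The set of edges split by a round has no orphans. If the round has tolerance $\tau$ and its table is $\tau$-accurate, then every split edge is $M$-CCI'd.

*Proof:* If no edge entering a node at time $t\ge1$ is split, then $\mathcal I=\{i^*\}$. The set $\{o^*\}$ alone is then a balanced family, so all copies receive $o^*$. This proves the first claim.

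Now let $E$ be an edge that is not $M$-CCI'd. After $j$ nodes, each copy $y$ is an initial part of a possible run. Let $G_y(w_{v_{j+1}},\dots,w_{v_n})$ be the transmission on $E$ obtained by continuing $y$ with the given noise. Once $E$ has been assigned a value, $G_y$ is that constant. It suffices to show that, at every stage, all copies have the same function $G_y$.

For $j=0$, this holds because $E$ is not $M$-CCI'd. Suppose the copies have a common function $G$ just before node $v$. For a copy $y$ with input $i$, and any value $w$ of $W_v$,
$$G(w,\cdot)=G_{(y,\,f_v(i,w))}(\cdot). \tag{2}$$
Choose $w^*$ with $f_v(i^*,w^*)=o^*$, and put
$$U=\{w:G(w,\cdot)=G(w^*,\cdot)\}.$$

By (2), for each $i\in\mathcal I$, membership of $w$ in $U$ depends only on $f_v(i,w)$. Thus $U=U_v(i,A_i)$ with $A_i=f_v(i,U)$, and $\kappa_v(A_i\mid i)$ is the same for all $i\in\mathcal I$. By accuracy, the sets $A_i\cap\operatorname{supp}\hat\kappa_v(\cdot\mid i)$ form a balanced family. Its member at $i^*$ contains $o^*$, so $B_i\subseteq A_i$.

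Every assigned output is therefore $f_v(i,w)$ for some $w\in U$. By (2), every extended copy has the function $G(w^*,\cdot)$. ∎

For a set $\mathcal I$ of inputs, let $\mathcal A_v(\mathcal I)$ be the algebra of events that can be written as $U_v(i,A_i)$ for every $i\in\mathcal I$.

*Lemma 8:* Suppose the system is $\gamma$-separated, the table is $\tau$-accurate, and $2\tau<\gamma$. Consider rounds with tolerance $\tau$.

(a) At every node, let $U$ be the atom of $\mathcal A_v(\mathcal I)$ that contains $U_v(i^*,\{o^*\})$. Then $B_i=f_v(i,U)$ and $U_v(i,B_i)=U$ for all $i\in\mathcal I$.

(b) If $x(m,w)$ and $x(m',w)$ are covered, then some round splits every edge of $\Delta(m,m',w)$.

*Proof:* Nonzero output probabilities are at least $\gamma$, so $\hat\kappa$ and $\kappa$ have the same supports on known inputs.

In a balanced family, the true probabilities of $U_v(i,A_i)$ and $U_v(i^*,A_{i^*})$ differ by at most $2\tau<\gamma$. These events therefore coincide. Conversely, a family whose events coincide is balanced, by accuracy. So balanced families correspond exactly to the events of $\mathcal A_v(\mathcal I)$. On subsets of the support, the map $A\mapsto U_v(i,A)$ is injective and preserves intersections. This proves (a).

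For (b), start two copies at $m$ and $m'$, and choose $o^*=f_v(i^*,w_v)$ at each node. Then $w_v\in U$, so $f_v(i,w_v)\in B_i$ for each $i\in\mathcal I$. The copies can therefore follow the two runs. ∎

*Proof of Theorem 2:* The table $\kappa$ is determined by the observable law and is $0$-accurate, so Lemma 7 applies. A tie-free system has finitely many output events and is therefore $\gamma$-separated for some $\gamma>0$. All its runs are covered, so Lemma 8(b) shows that every $M$-CCI'd edge is flagged. ∎

### C. Proof of Theorem 3

Under (i), all the systems are tie-free, and Theorem 2 gives (ii). Since $M$-CCI has the information path property, (ii) implies (iii).

Suppose (i) fails for $\pi$. Removing the intersection of two tied sets gives disjoint nonempty subsets $C_0,C_1$ of the support with $\pi(C_0)=\pi(C_1)$. Give every node the noise law $\pi$, and let $M$ be a uniform bit.

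The input node emits $(M\oplus z,\,z)$ on two edges when its noise lies in $C_z$, and emits two erasure symbols otherwise. Two relays pass these symbols to a final node, which outputs their XOR or an erasure. All other transmissions are constant. The final output depends statistically on $M$.

Form a second system by exchanging the two symbols that the input node emits. Since $\pi(C_0)=\pi(C_1)$, the two systems have the same observable law. No edge at time $0$ is $M$-CCI'd in both. An observational definition that flags only $M$-CCI'd edges therefore flags no edge at time $0$, and fails the path property. Thus (iii) fails. ∎

### D. Proof of Theorem 4

We may assume $P\ll P'$, since otherwise the divergence is infinite. Let $\kappa$ and $\kappa'$ belong to the two systems, and put $\tau=\gamma/3$. Use $\kappa$ as the table. Declare a possible input $i$ of the first system known when $\kappa_v(\cdot\mid i)$ and $\kappa_v'(\cdot\mid i)$ are within $\gamma/6$ in total variation. This table is $\tau$-accurate for both systems.

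By Lemma 7 for the second system, no round splits $E$. By Lemma 8(b) for the first, two covered runs with the same noise agree on $E$. Hence $\operatorname{Inf}(E)\le2u$, where $u$ is the $P$-probability that a run is not covered.

The chain rule and Pinsker's inequality give
$$D(P\|P')\ge\sum_{v,i}P(I_v=i)\,D\big(\kappa_v(\cdot\mid i)\,\|\,\kappa'_v(\cdot\mid i)\big)\ge2\Big(\frac\gamma6\Big)^2u .$$
Combining the two bounds proves the theorem. ∎

## Appendix B: Proofs from Section V

We first record a standard change of measure.

*Lemma 9:* Let $\mathbb P$ and $\mathbb Q$ be laws of a sequence of $n$ finitely valued steps. Suppose that, given any history, their laws for the next step have the same support, and their ratio $r$ satisfies $|r-1|\le n^{-1/2}$. Then $\mathbb P(H)\le\sqrt{e\,\mathbb Q(H)}$ for every event $H$.

*Proof:* Under $\mathbb Q$, each ratio has conditional mean $1$, and hence conditional second moment at most $1+1/n$. Thus $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le(1+1/n)^n\le e$. Apply the Cauchy–Schwarz inequality. ∎

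*Proof of Theorem 5:*

*Step 1: The table.* Extend the trials to an infinite independent sequence. For each possible input $i$ of $v$, the outputs at the first $R$ occurrences of $i$ are independent with law $\kappa_v(\cdot\mid i)$. By Hoeffding's inequality, the table fails to be $\gamma/3$-accurate with probability at most
$$2nK2^ae^{-R\gamma^2/18}\le\delta/8 .$$
Lemma 7 now proves the assertions about arbitrary systems.

From here on, assume $\gamma$-separation and put $\theta=1/(5\sqrt n)$. Nonzero output probabilities are at least $\gamma$. By the multiplicative Chernoff bound,
$$(1-\theta)\kappa_v(o\mid i)\le\hat\kappa_v(o\mid i)\le(1+\theta)\kappa_v(o\mid i) \tag{3}$$
holds for all $v$, all known $i$ and all $o$, except with probability at most $2nKa\,e^{-R\gamma\theta^2/3}\le\delta/8$. By summation, (3) extends to sets of outputs.

An input of probability at least $\varepsilon/(4nK)$ occurs at least $2R$ times in expectation. All such inputs are therefore known, except with probability at most $nKe^{-R/4}\le\delta/8$. In that case,
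$$\Pr\big(x(M,W)\text{ is not covered}\big)\le\varepsilon/4 . \tag{4}$$

With probability at least $1-\delta/2$, the table is accurate and satisfies (3) and (4). Fix such a table, and fix messages $m,m'$ known at $v_1$. Lemma 8(a) applies, so the cells depend on $o^*$ only through the atom $U$, and are never empty.

*Step 2: A guided round.* Draw $W$ independently of $F$. Perform a *guided round*, which differs from a random round only in setting $o^*=f_v(i^*,W_v)$. Let $F_0$ be the set of edges it splits.

At each node, record the atom and the copies' outputs. Given the earlier records, the atom $U$ has probability $\kappa_v(B_{i^*}\mid i^*)$ in the guided round and $\hat\kappa_v(B_{i^*}\mid i^*)$ in a random round. Given $U$, the copies' outputs have the same law in both. By (3), Lemma 9 applies.

If $F_0$ came from a random round, that round would be exchangeable with the $L$ rounds that produce $F$. For a given edge, it would be the only one of these $L+1$ rounds to split the edge with probability at most $1/(L+1)$. There are at most $n^2$ edges. Applying Lemma 9 conditionally on $F$, and then Jensen's inequality, gives
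$$\Pr(F_0\not\subseteq F)\le\sqrt{e\,n^2/L}. \tag{5}$$

*Step 3: A true run as an extra copy.* Say that $x(m,W)$ is *matched* if, at every node, some copy in the guided round has the same input and output as this run. The copy may vary from node to node. We claim that
$$\Pr\big(x(m,W)\text{ is covered but not matched}\big)\le\sqrt{e\,nKa/L}. \tag{6}$$

We compare two processes, each consisting of the usual copies and one extra copy.

- Under $\mathbb P$, the usual copies perform the guided round, and the extra copy is $x(m,W)$.
- Under $\mathbb Q$, the extra copy starts at $m$, and all copies together perform a random round.

Stop either process when the extra copy has an unknown input. Also stop it, and call the outcome *alone*, when the extra copy has a known input that no usual copy has, or receives an input–output pair that no usual copy has. Steps after stopping are trivial. The event in (6) implies the outcome *alone*.

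Consider a node where outputs are drawn before the process has stopped. The extra copy's input $i$ is shared by a usual copy, so $\mathcal I$ and $i^*$ are the same in both processes. The extra copy's output $o$ determines the atom $U$, and hence the cells. Its conditional probability is
$$\kappa_v(o\mid i)\ \text{ under }\mathbb P,\qquad \hat\kappa_v(B_{i^*}\mid i^*)\,\frac{\hat\kappa_v(o\mid i)}{\hat\kappa_v(B_i\mid i)}\ \text{ under }\mathbb Q .$$
The first expression uses the independence of $W_v$ from the history. Given $o$, the outputs of the usual copies have the same law in both processes.

By Lemma 8(a), $\kappa_v(B_i\mid i)=\kappa_v(B_{i^*}\mid i^*)$. So by (3), the ratio of the two step laws lies in
$$\Big[\frac{1-\theta}{(1+\theta)^2},\ \frac{1+\theta}{(1-\theta)^2}\Big]\subseteq[1-5\theta,\ 1+5\theta],$$
where the inclusion uses $\theta\le1/5$. Since $5\theta=n^{-1/2}$, Lemma 9 applies.

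To bound $\mathbb Q(\textit{alone})$, let the random round continue to its end. If the outcome was *alone*, then at some node the extra copy has an input–output pair that no other copy has. At any node, at most $Ka$ copies have this property. The $L+1$ copies that start at $m$ are exchangeable. Hence
$$\mathbb Q(\textit{alone})\le nKa/(L+1),$$
and Lemma 9 gives (6).

*Step 4: Combining the bounds.* If $x(m,W)$ and $x(m',W)$ are both matched, then $\Delta(m,m',W)\subseteq F_0$. By (5), by (6) for both messages, and by the choice of $L$,
$$\Pr\big(\text{both runs are covered and }\Delta(m,m',W)\not\subseteq F\big)\le\frac{3\sqrt e}{20}\,\varepsilon\delta<\frac{\varepsilon\delta}4 .$$
This bound also holds if $m$ or $m'$ is unknown at $v_1$, since the event is then empty.

Average over $(M,M')$ and apply Markov's inequality. Except with probability $\delta/2$, the conditional probability of this event given $F$ is at most $\varepsilon/2$. By (4), the probability that one of the two runs is not covered is at most $\varepsilon/2$. This proves (1), with total failure probability at most $\delta$.

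*Step 5: Running time.* To compute the cells, enumerate the sets $A_{i^*}$ that contain $o^*$. Once $A_{i^*}$ is fixed, the balance conditions for different inputs are separate. Keep $A_{i^*}$ if every other input has at least one admissible set, and intersect all the admissible sets so obtained. This takes $O(Ka4^a)$ operations per node. There are $L$ rounds, each with $n$ nodes and at most $KL$ copies. ∎

## Appendix C: Proofs from Section VI

*Proof of Theorem 6:* Let $M\sim\mathrm{Ber}(\mu)$, and let $Y$ be an independent bit with $\Pr(Y=0)=(1+\beta)/2$, where $0<\beta\le1/3$. The laws of $(M,M\oplus Y,Y)$ and $(M,Y,M\oplus Y)$ agree given $M=0$. Their divergence is
$$\mu\beta\ln\frac{1+\beta}{1-\beta}\le\frac{2\mu\beta^2}{1-\beta}\le3\mu\beta^2 . \tag{7}$$

In both parts, $N=2$. One node sends $M\oplus Y$ and $Y$ to two relays. The relays forward these bits to the designated node, which outputs their XOR. The two systems differ only in which relay receives which bit, and unused edges carry constants.

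No edge entering a relay is $M$-CCI'd in both systems, so no answer is correct for both. The two laws of the data must therefore be at least $1/2$ apart in total variation. By Pinsker's inequality, their divergence must be at least $1/2$.

(a) Take $T=2$, $\mu=\varepsilon$ and $\beta=\gamma$, and let $Y$ be the noise of the input node. Its events have probabilities $0$, $(1-\gamma)/2$, $(1+\gamma)/2$ and $1$, so both systems are $\gamma$-separated. Every $M$-CCI'd edge has influence $2\varepsilon(1-\varepsilon)>\varepsilon$. In both systems, a whole trial is the same function of $M$ and the two emitted bits. By (7), $3S\varepsilon\gamma^2\ge1/2$.

(b) Take $\mu=1/2$ and $k=T-2$. Start from the pair $(M,M)$. At each time $0,\dots,k-1$, one node XORs a fresh $\mathrm{Ber}(1/3)$ coin into both entries and passes the pair along a single edge. This produces $(M\oplus Y,Y)$ with $\beta=3^{-k}$. The node at time $k$ sends the two entries to the relays.

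Both systems are $\frac13$-separated, and every $M$-CCI'd edge changes whenever $M$ does. Their single-instant laws differ only at times $k$ and $k+1$. By (7), the total divergence is at most $2S\cdot\frac32\cdot9^{-k}$. Hence $S\ge9^k/6$. ∎
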